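\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iunit}{\mathbf{i}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
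\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{Fluctuations of contrasts of overlapping half-heavy tailed Sample Covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear combinations of Linear Spectral Statistics of overlapping $P\times N$ submatrices of one array, where $P/N\to y>0$. The entries are i.i.d., real and standardised, with a finite moment of order $2+\varepsilon$, and the test functions are resolvents or smooth with compact support. For half-heavy tailed entries the known limiting covariance is proportional to the area of the overlap, so many combinations have limit zero. We find their true fluctuations. They are governed by an integer $k$, determined by the weights and the pattern of macroscopic overlaps. If $k\geq2$ and the test function is not identically zero to the right of the lower Marchenko--Pastur edge, then the combination, neither centred nor rescaled, has a Gaussian limit if and only if $t^{2+2/k}\,\Prob(|x|>t)\to0$. This limit is the same as for normal entries. For power tails, an independent Poisson integral is added at the index $2+2/k$, and below this index a different Central Limit Theorem holds.
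\end{abstract}

\section{Introduction}

Let $\X_N$ be a $P\times N$ matrix of independent copies of a real random variable $x$ with mean $0$ and variance $1$. We are interested in the Sample Covariance matrix
\begin{equation}
\BA_N:=\frac{\X_N\X_N^{T}}{N},\qquad \frac PN\to y\in(0,\infty),
\end{equation}
and in its Linear Spectral Statistics $\Tr f(\BA_N)$.

For light-tailed entries these statistics have Gaussian fluctuations of order one \cite{BS04,LP09,Shc11}. If several overlapping submatrices are cut from one array, their joint limit has a logarithmic covariance. When the fourth moment has its Gaussian value, this limit is described by the Gaussian free field. This was found by Borodin \cite{Bor14} for Wigner matrices and by Dumitriu and Paquette \cite{DP18} for Sample Covariance matrices.

The entries are called half-heavy tailed if $\Prob(|x|>t)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$. For power tails the fluctuations then have order $N^{1-\alpha/4}$. See \cite{BGM16,LM22} for Wigner matrices and Malysheva \cite{Mal23} for Sample Covariance matrices. Overlapping submatrices are treated in \cite[Theorem 2.3]{Mal23}, and no logarithm appears there. For submatrices of the same shape, the limiting covariance of two resolvent traces is the \emph{area of the overlap} times a fixed kernel.

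Area is additive, so this covariance is degenerate. Take four disjoint blocks of $N/2$ columns, and let $\BA^{ij}$ be the Sample Covariance matrix built from blocks $i$ and $j$. Every entry is used with total weight zero in
\begin{equation}\label{eqn:four}
\Tr f(\BA^{13})+\Tr f(\BA^{24})-\Tr f(\BA^{14})-\Tr f(\BA^{23}),
\end{equation}
and the theorem of \cite{Mal23} says only that \eqref{eqn:four} is $o(N^{1-\alpha/4})$ in probability. How large are such combinations, and can the free field be seen in them?

We answer this for every fixed pattern of macroscopically overlapping submatrices of equal shape. Each combination has an \emph{order} $k\geq1$, which is the least number of edges of a tree of entries that the weights do not cancel. The limit in \cite{Mal23} sees only $k=1$. The combination \eqref{eqn:four} has order $2$, and every order occurs. For $k\geq2$ and $\Prob(|x|>t)\sim ct^{-\alpha}$, the answer for smooth compactly supported test functions and for resolvents is as follows.
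\begin{center}
\begin{tabular}{lll}
tail index & scale & limit\\ \hline
$\alpha>2+2/k$ & $1$ & Gaussian, the same as for normal entries\\
$\alpha=2+2/k$ & $1$ & that Gaussian plus a Poisson integral\\
$2<\alpha<2+2/k$ & $N^{(k+1)/2-k\alpha/4}$ & Gaussian, with variance a sum over trees
\end{tabular}
\end{center}
So for every $\alpha>2$ the free field covariance is still present under the large fluctuations, and finitely many submatrices uncover it with no knowledge of the law of $x$. Assuming only $2+\varepsilon$ moments, we also find the exact tail condition for the first line of the table. These results come from an expansion for a single matrix. We show that the interaction of any fixed number of rows and columns in $\Tr f(\BA_N)$ is, to leading order, an explicit sum over trees of large entries and cycles of ordinary entries.

Apart from \cite{Mal23} and \cite{DP18}, the closest results concern sample \emph{correlation} matrices, where self-normalisation removes the leading effect of a single large entry. For regularly varying entries, Li, Pan, Xie and Zhou \cite{LPXZ24} showed that the light-tailed CLT holds for these matrices exactly when $t^3\Prob(|x|>t)\to0$. This is our condition for $k=2$. Heiny, Hu and Seo \cite{HHS26} split the trace of the squared correlation matrix, for symmetric entries, into a sum over two-edge stars and a sum over four-cycles. They found a Poisson-type limit at a critical growth rate of the dimension. The exponents $2+2/k$ appear in the work of Li, Lin, Liu, Xie and Zhao \cite{LLLXZ26} on the extreme eigenvalues of correlation matrices, where they come from the same count of clusters of large entries. Differences of statistics of a Sample Covariance matrix and its immediate minor were studied, under five moments, in \cite{DD23}. We know of no earlier result that identifies the terms of all orders in a linear statistic without a fourth moment.

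Our method starts from the Hoeffding decomposition \cite{Hoe48,ES81}, indexed by subgraphs as in \cite{JN91}. We bound its components by iterated differences, in the spirit of \cite{Hou97}. The link between Chebyshev coefficients and signed cycles is well known for light tails, see for example \cite{BM17}. Separating the entries by size and following the clusters of large ones is an idea that we take from \cite{Agg19}. The main new estimate is Proposition \ref{prop:key}, a bound of the right order for a difference taken in any fixed number of rows and columns.

Section \ref{sec:results} contains the definitions and the theorems. Section \ref{sec:expansion} proves the expansion for one matrix. In Subsections \ref{sec:lin} and \ref{sec:parity} we write iterated differences as sums over multigraphs with even degrees, in Subsection \ref{sec:trunc} we bound them, and in Subsections \ref{sec:diag} and \ref{sec:comp} we find their leading terms. Section \ref{sec:halfheavy} derives the limit laws for half-heavy tails, and Section \ref{sec:sharp} proves the exact tail condition. Three auxiliary lemmas are in the Appendix.

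\section{Matrix Model, Notations and Main Results}\label{sec:results}

Throughout, $(x_{ij})_{i,j\geq1}$ are independent copies of a real random variable $x$ with
\begin{equation}\label{eqn:moments}
\Exp x=0,\qquad \Exp x^2=1,\qquad \Exp|x|^{2+\varepsilon}<\infty\quad\text{for some }\varepsilon\in(0,2],
\end{equation}
and $P=P(N)$ satisfies $P/N\to y\in(0,\infty)$. We view rows and columns as the vertices of a complete bipartite graph. The edge $e=\{i,j\}$ carries the variable $H_e:=x_{ij}/\sqrt N$. A set of vertices has \emph{type} $(r,s)$ if it consists of $r$ rows and $s$ columns. We write $V(E)$ for the set of endpoints of a set of edges $E$, and $\|\cdot\|_2$ for the norm in $L^2(\Prob)$. We also put
\begin{equation}
\br{t}:=\min(1,|t|),\qquad \delta:=N\,\Exp\br{x/\sqrt N}^4,\qquad \beta_m:=N^{-m}+(\delta/N)^{m-1}.
\end{equation}
By \eqref{eqn:moments},
\begin{equation}\label{eqn:delta}
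cN^{-1}\leq\delta\leq\min(1,CN^{-\varepsilon/2}).
\end{equation}
For a power tail with $2<\alpha<4$ we have $\delta\asymp N^{1-\alpha/2}$. Positive constants $c,C$ never depend on $N$.

By the Marchenko--Pastur law \cite[Theorem 3.6]{BS10}, $P^{-1}\Tr(z-\BA_N)^{-1}\to m_y(z)$ almost surely for $z\in\C\backslash[0,\infty)$, where $yzm_y^2+(1-y-z)m_y+1=0$. In terms of $\rho(z):=zm_y(z)-1$, this equation reads
\begin{equation}\label{eqn:rho}
z\rho=(1+\rho)(1+y\rho).
\end{equation}
Hence $\rho(z)\notin[0,\infty)$. Also $|\rho(z)|<y^{-1/2}$, because $\rho$ vanishes at infinity and $|\rho|=y^{-1/2}$ would force $z\geq0$.

\begin{definition}[Test functions]
Let $\cD$ be the space of real functions on $\R$ that are linear combinations of functions in $C_c^\infty(\R)$ and of functions $(z-\cdot)^{-1}$ with $z\in\C\backslash\R$. For $f\in\cD$, $r\geq1$ and $\lambda\geq0$ put $x_\theta:=1+y+2\sqrt y\cos\theta$ and
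\begin{align}
f_r&:=\frac{y^{-r/2}}{\pi}\int_0^\pi f(x_\theta)\cos r\theta\diff\theta,\\
\hat f(\lambda)&:=\frac1\pi\int_0^\pi f(x_\theta)\,\Re\frac{\lambda e^{\iunit\theta}}{\sqrt y-\lambda e^{\iunit\theta}}\diff\theta+\mathbf 1_{\lambda>\sqrt y}\;f\Big(1+y+\lambda+\frac y\lambda\Big).\label{eqn:fhat}
\end{align}
\end{definition}

The function $\hat f$ is bounded and extends continuously to $\lambda=\sqrt y$ (Lemma \ref{lem:lin}). For $\lambda<\sqrt y$ it equals $\sum_{r\geq1}f_r\lambda^r$. One can think of $\hat f(\lambda)$ as the response of the statistic to one entry of size $\sqrt{\lambda N}$. The last term in \eqref{eqn:fhat} accounts for the outlier that such an entry creates.

\begin{definition}[Tree kernels]
Let $\tau$ be a tree in the bipartite graph, with vertex set of type $(r,s)$, and let $t\in\R^\tau$. For $E\subseteq\tau$ let $\bt_E$ be the $r\times s$ matrix with entries $t_e$ for $e\in E$ and $0$ elsewhere. Put
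\begin{equation}\label{eqn:Phi}
\Phi_\tau(t):=\sum_{E\subseteq\tau}(-1)^{|\tau\backslash E|}\Tr\hat f(\bt_E\bt_E^T).
\end{equation}
\end{definition}

We will see that $\Phi_\tau$ is continuous and even in each variable, and that
\begin{equation}\label{eqn:Phibound}
|\Phi_\tau(t)|\leq C\prod_{e\in\tau}\br{t_e}^2.
\end{equation}

Let $\Exp_e$ denote integration over the single variable $H_e$. For a square integrable function $F$ of finitely many entries, and a set $S$ of vertices, put
\[
\Pi_SF:=\sum_{E:\,V(E)=S}\ \prod_{e\in E}(1-\Exp_e)\prod_{e\notin E}\Exp_e\;F.
\]
The $\Pi_S$ are mutually orthogonal projections, and $F-\Exp F=\sum_{S\neq\emptyset}\Pi_SF$. Only sets that contain both a row and a column contribute. We write $\Phi_\tau(H)$ for the value of $\Phi_\tau$ at $(H_e)_{e\in\tau}$, and $\Phi_\tau^\circ:=\prod_{e\in\tau}(1-\Exp_e)\Phi_\tau(H)$.

\begin{theorem}[Trees and cycles]\label{thm:expansion}
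Assume \eqref{eqn:moments}. Let $f\in\cD$ and $F=\Tr f(\BA_N)$, and fix $m\geq2$. Then
\begin{equation}\label{eqn:tail}
\sum_S\binom{|S|}{m}\|\Pi_SF\|_2^2\leq C\,(1+N\delta^{m-1}).
\end{equation}
Moreover, uniformly over sets $S$ of $m$ rows and columns of $\X_N$,
\begin{equation}\label{eqn:expansion}
\Big\|\Pi_SF-\sum_{\tau:\,V(\tau)=S}\Phi_\tau^\circ-mf_{m/2}\sum_{\fc:\,V(\fc)=S}\ \prod_{e\in\fc}H_e\Big\|_2^2=o(\beta_m).
\end{equation}
Here $\tau$ runs over trees and $\fc$ over simple cycles. The last term is absent unless $S$ has type $(r,r)$ with $r\geq2$.
\end{theorem}

We now turn to overlapping submatrices.

\begin{definition}[Contrasts]\label{def:contrast}
Fix real weights $c_1,\dots,c_d$, not all zero. For every large $N$ let $\cP_a\times\cQ_a$, $a=1,\dots,d$, be distinct rectangles of indices with $|\cP_a|=P$ and $|\cQ_a|=N$. The sets $\cP_a$ cut their union into cells, and so do the sets $\cQ_a$. Assume that each cell is either always empty or has size asymptotic to a positive multiple of $N$. Let $\BA_N^{[a]}$ be the Sample Covariance matrix of $(x_{ij})_{i\in\cP_a,\,j\in\cQ_a}$. The contrast is
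\begin{equation}
T_N(f):=\sum_{a=1}^dc_a\Big(\Tr f(\BA_N^{[a]})-\Exp\Tr f(\BA_N^{[a]})\Big).
\end{equation}
\end{definition}

Put $V_a:=\cP_a\sqcup\cQ_a$, $p_{ab}:=\lim|\cP_a\cap\cP_b|/N$ and $q_{ab}:=\lim|\cQ_a\cap\cQ_b|/N$, and let
\begin{equation}
w(S):=\sum_ac_a\mathbf 1_{S\subseteq V_a},\qquad W_{r,s}:=\sum_{a,b}c_ac_b\,p_{ab}^r\,q_{ab}^s.
\end{equation}
For $S\subseteq\bigcup_aV_a$ the weight $w(S)$ depends only on which cells $S$ meets. So there is a finitely supported measure $\fw_{r,s}$ on $\R\backslash\{0\}$ given by
\[
\fw_{r,s}(\{u\}):=\lim_{N\to\infty}N^{-r-s}\,\#\{S\text{ of type }(r,s):w(S)=u\}.
\]
It satisfies $\int u^2\diff\fw_{r,s}=W_{r,s}/(r!\,s!)$. Nonempty cells are macroscopic, so $W_{r,s}=0$ exactly when $w$ vanishes on all sets of type $(r,s)$.

\begin{definition}[Order]
The order of the contrast is
\[
k:=\min\{r+s-1:\ r,s\geq1,\ W_{r,s}>0\}.
\]
\end{definition}

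The order is finite, since $w(S)=c_a$ if $S\subseteq V_a$ meets every cell of $V_a$. The limiting variance in \cite{Mal23} is proportional to $W_{1,1}$, so it vanishes when $k\geq2$. In that case, summing $w$ over the sets of type $(1,1)$ gives $\sum_ac_a=0$, and therefore
\[
T_N(f)=\sum_ac_a\Tr f(\BA_N^{[a]})\qquad(k\geq2).
\]

\begin{example}\label{ex:cube}
Use the same rows for all submatrices. Take disjoint sets of columns $B_l^{+},B_l^{-}$, $l=1,\dots,k$, with $|B_l^+|=|B_l^-|\sim N/k$ and $\sum_l|B_l^+|=N$. For $a\in\{\pm1\}^k$ let $\cQ_a=\bigcup_lB_l^{a_l}$ and $c_a=a_1\cdots a_k$. Then $w(S)=\pm1$ if $S$ meets exactly one of $B_l^+,B_l^-$ for every $l$, and $w(S)=0$ otherwise. This contrast has order $k$. For $k=2$ it is \eqref{eqn:four}.
\end{example}

The cycles will produce the variance
\begin{equation}\label{eqn:sigma}
\sigma^2(f):=2\sum_{r\geq2}r\,W_{r,r}\,f_r^2.
\end{equation}
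The series converges, because $W_{r,r}\leq Cy^r$ and $f$ is smooth. For half-heavy tails, the trees will produce the measure $\fm_f$ on $\R\backslash\{0\}$ defined by
\begin{equation}\label{eqn:levy}
\int\phi\diff\fm_f:=\sum_{r+s=k+1}\ \sum_{\tau\in\mathbb T_{r,s}}\int\!\!\int_{(0,\infty)^k}\phi\big(u\,\Phi_\tau(t)\big)\prod_{e\in\tau}\frac{\alpha\diff t_e}{t_e^{\alpha+1}}\diff\fw_{r,s}(u)
\end{equation}
for $\phi\geq0$ with $\phi(0)=0$. Here $r,s\geq1$, and $\mathbb T_{r,s}$ is the set of spanning trees of the complete bipartite graph $K_{r,s}$. By \eqref{eqn:Phibound}, $\fm_f$ has bounded support and $\int v^2\diff\fm_f(v)<\infty$. We call $f$ \emph{nontrivial} if it does not vanish identically on $[(1-\sqrt y)^2,\infty)$.

\begin{theorem}[Half-heavy tails]\label{thm:halfheavy}
Assume \eqref{eqn:moments}, and let $\Prob(|x|>t)$ be regularly varying with index $-\alpha$, where $2<\alpha<4$. Consider a contrast of order $k$, let $f\in\cD$, and put
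\[
\Theta_N:=N^{k+1}\,\Prob\big(|x|>\sqrt N\big)^k.
\]
\begin{enumerate}
\item If $\Theta_N\to\Theta\in[0,\infty)$, which forces $k\geq2$, then for all $\xi\in\R$
\[
\Exp e^{\iunit\xi T_N(f)}\to\exp\Big(-\frac{\sigma^2(f)\xi^2}{2}+\Theta\int\big(e^{\iunit\xi v}-1-\iunit\xi v\big)\diff\fm_f(v)\Big).
\]
\item If $\Theta_N\to\infty$, then $T_N(f)/\sqrt{\Theta_N}$ converges in distribution to the centred Gaussian law with variance $\int v^2\diff\fm_f(v)$.
\end{enumerate}
If $f$ is nontrivial, then $\fm_f\neq0$.
\end{theorem}

The last theorem needs no regular variation.

\begin{theorem}[The exact tail condition]\label{thm:sharp}
Assume \eqref{eqn:moments}, and consider a contrast of order $k\geq2$. If
\begin{equation}\label{eqn:condition}
\lim_{t\to\infty}t^{2+2/k}\,\Prob(|x|>t)=0,
\end{equation}
then $T_N(f)$ converges in distribution to $\mathcal N(0,\sigma^2(f))$ for every $f\in\cD$. If \eqref{eqn:condition} fails and $f\in\cD$ is nontrivial, then $T_N(f)$ does not converge in distribution to any Gaussian law.
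\end{theorem}

Since $T_N$ is linear in $f$, each convergence holds jointly for finitely many test functions.

\begin{remark}
Let $k\geq2$. By Lemma \ref{lem:response}, the covariance given by \eqref{eqn:sigma} for the resolvents at $z$ and $z'$ is
\[
-2\sum_{a,b}c_ac_b\,\frac{\partial^2}{\partial z\,\partial z'}\log\big(1-p_{ab}q_{ab}\,\rho(z)\rho(z')\big).
\]
This is the free field covariance of \cite{DP18}, evaluated on the contrast. Adding vertices from cells that $S$ already meets does not change $w(S)$, so $W_{r,r}>0$ for all $r\geq k$. Hence $\sigma^2(f)>0$ unless $f$ agrees on the Marchenko--Pastur interval with a polynomial of degree less than $k$.
\end{remark}

\begin{remark}
For $k=1$ the variance in Theorem \ref{thm:halfheavy} is $W_{1,1}\int_0^\infty\hat f(t^2)^2\alpha t^{-\alpha-1}\diff t$. For resolvents this is the integral found in \cite[Section 4]{Mal23}. In Example \ref{ex:cube} the only tree that contributes is a star in one row, and the variance is
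\[
y\Big(\frac2k\Big)^k\int_{(0,\infty)^k}\Big(\sum_{E\subseteq\{1,\dots,k\}}(-1)^{|E|}\hat f\Big(\sum_{l\in E}t_l^2\Big)\Big)^2\prod_{l=1}^k\frac{\alpha\diff t_l}{t_l^{\alpha+1}}.
\]
\end{remark}

\section{Proof of Theorem \ref{thm:expansion}}\label{sec:expansion}

We first replace $\Tr f(\BA_N)$ by the argument of a determinant. Its iterated differences are bounded smooth functions of a Schur complement of fixed size. The symmetries of these functions lead to both \eqref{eqn:tail} and \eqref{eqn:expansion}.

\subsection{Linearisation}\label{sec:lin}

Let $V$ be the set of the $P+N$ rows and columns of $\X_N$. Let $\BH$ be the symmetric $V\times V$ matrix with entries $H_e$, where the entry is $0$ on the diagonal, between two rows and between two columns. A set of vertices used as a subscript of a matrix denotes a principal submatrix. For $\zeta$ in the upper half-plane $\C^+$ and $R\subseteq V$ put $\eta:=\Im\zeta$ and
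\[
L:=\Im\Tr\log(\zeta-\BH),\qquad L^{(R)}:=\Im\Tr\log(\zeta-\BH_{V\backslash R}).
\]
All logarithms are principal. The parameter $\zeta$ will stay in a bounded set.

\begin{lemma}\label{lem:lin}
For $f\in\cD$ there is a complex measure $\mu_f$, carried by a bounded subset of $\C^+$, such that $\int\eta^{-j}\diff|\mu_f|<\infty$ for every $j$, the difference $\Tr f(\BA_N)-\int L\diff\mu_f$ is deterministic, and
\[
\hat f(\lambda)=\int\Im\log\big(1-\lambda\rho(\zeta^2)\big)\diff\mu_f(\zeta),\qquad f_r=-\frac1r\int\Im\big(\rho(\zeta^2)^r\big)\diff\mu_f(\zeta).
\]
In particular $\hat f$ is bounded and continuous on $[0,\infty)$.
\end{lemma}

\begin{proof}
We have $f=\int(z-\cdot)^{-1}\diff\mu(z)$ for a complex measure $\mu$ on a bounded subset of $\C\backslash\R$ with $\int|\Im z|^{-j}\diff|\mu|<\infty$ for all $j$. For $f\in C_c^\infty$ this is the Helffer--Sj\"ostrand formula \cite[Chapter 8]{DS99}. Take $\sqrt z\in\C^+$, so that $\Im\sqrt z\geq|\Im z|/(2\sqrt{|z|})$. Every function $g$ analytic on $\C^+$ satisfies
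\[
g'(\zeta)=\frac{2\iunit}{\pi\eta}\int_0^{2\pi}\Im g\big(\zeta+\tfrac\eta2e^{\iunit\theta}\big)\,e^{-\iunit\theta}\diff\theta.
\]
Integrating this identity defines a measure $\mu_f$, with the stated integrability, such that
\[
\int\Im g\diff\mu_f=\int\frac{g'(\sqrt z)}{2\sqrt z}\diff\mu(z)
\]
whenever $\Im g$ is bounded. For $g=\Tr\log(\zeta-\BH)$ we have $g'(\zeta)=2\zeta\Tr(\zeta^2-\BA_N)^{-1}+(N-P)/\zeta$, which gives the claim about $\Tr f(\BA_N)$. For the other two claims take $g=\log(1-\lambda\rho(\zeta^2))$ and $g=\rho(\zeta^2)^r$, and use Lemma \ref{lem:response}.
\end{proof}

For $S\subseteq V$ define the iterated difference
\[
\Delta_SL:=\sum_{R\subseteq S}(-1)^{|R|}L^{(R)}.
\]
If $\emptyset\neq R\subseteq S\subseteq S'$, then $\Pi_{S'}L^{(R)}=0$, because $L^{(R)}$ does not depend on the edges at a vertex of $R$. Hence
\begin{equation}\label{eqn:bessel}
\Pi_SL=\Pi_S\Delta_SL,\qquad\sum_{S'\supseteq S}\|\Pi_{S'}L\|_2^2\leq\|\Delta_SL\|_2^2.
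\end{equation}

\subsection{Decomposition by parity}\label{sec:parity}

Let $M$ be a complex symmetric matrix of fixed size $n$ with $\Im M>0$. Its eigenvalues lie in $\C^+$, so $\Im\Tr\log M\in(0,\pi n)$. The differential of this function is $\Im\Tr(M^{-1}\mathrm dM)$, and $\|M^{-1}\|\leq2/\eta$ when $\Im M\geq\eta/2$.

We extend it to all complex symmetric matrices. Fix a smooth function $\chi:\R\to[1/2,\infty)$ that is constant on $(-\infty,0]$ and satisfies $\chi(u)=u$ for $u\geq1$. Using the functional calculus, put
\[
\ell(M):=\Im\Tr\log\big(\Re M+\iunit\eta\,\chi(\Im M/\eta)\big).
\]
The derivatives of positive order of the matrix function $\chi$ are bounded, since in an eigenbasis they are given by divided differences of $\chi$. So the derivatives of $\ell$ of order $j\geq0$ are bounded by $C_{n,j}\eta^{-j}$. The function $\ell$ is additive over direct sums and invariant under conjugation by diagonal matrices of signs. It equals $\Im\Tr\log M$ when $\Im M\geq\eta$.

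For $U\subseteq V$ and $u,v\in U$ put
\[
\G:=(\zeta-\BH_{V\backslash U})^{-1},\qquad\bh_u:=(H_{ul})_{l\in V\backslash U},\qquad Q_{uv}:=\bh_u^T\G\bh_v.
\]
The matrices $\BH_U$ and $\G$ and the vectors $\bh_u$, $u\in U$, are independent. Since $\|\G\|\leq1/\eta$,
\begin{equation}\label{eqn:rowsum}
\sum_{l'}|G_{ll'}|^2\leq\eta^{-2}\quad\text{for every }l.
\end{equation}
The Schur complement $M^U:=\zeta-\BH_U-(Q_{uv})$ satisfies $\Im M^U\geq\eta$. For $R\subseteq U$ we have $L^{(R)}=L^{(U)}+\ell(M^U_{U\backslash R})$. Indeed, this holds modulo $2\pi$ by Schur's determinant formula, and both sides are continuous in $\zeta$ with the same limit as $\zeta\to\iunit\infty$. Thus, for every $U\supseteq S\neq\emptyset$,
\begin{equation}\label{eqn:Psi}
\Delta_SL=\Psi(M^U),\qquad\Psi(M):=\sum_{R\subseteq S}(-1)^{|R|}\ell(M_{U\backslash R}).
\end{equation}
Taking $U=S$ shows that $|\Delta_SL|\leq C_{|S|}$.

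For a pair $e=\{u,v\}$ of distinct vertices of $U$ we define three operators on functions of $M$. The operator $\mathsf P_e^0$ sets $M_e=0$. The operator $\mathsf P_e^1$ takes the odd part under $M_e\mapsto-M_e$. Finally $\mathsf P_e^2:=1-\mathsf P_e^0-\mathsf P_e^1$. For $\Gamma=(\Gamma_e)$ with $\Gamma_e\in\{0,1,2\}$ put
\[
\Psi^\Gamma:=\prod_e\mathsf P_e^{\Gamma_e}\,\Psi.
\]
We regard $\Gamma$ as a multigraph on $U$. We call it \emph{admissible} if all its degrees are even and $S$ lies in one of its components.

\begin{lemma}\label{lem:parity}
Let $|S|\geq2$. Then $\Psi=\sum_\Gamma\Psi^\Gamma$, where the sum is over admissible $\Gamma$. Let $\partial$ be a fixed partial derivative, possibly of order zero, in the real and imaginary parts of the entries of $M$. If $\partial$ has order $\gamma_e$ in the off-diagonal entry $M_e$, then
\begin{equation}\label{eqn:parity}
|\partial\Psi^\Gamma(M)|\leq C\eta^{-C}\prod_e\br{M_e}^{(\Gamma_e-\gamma_e)_+}.
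\end{equation}
\end{lemma}

\begin{proof}
The operators commute, and $\Psi$ is the sum of $\Psi^\Gamma$ over all $\Gamma$. Changing the signs of all off-diagonal entries at a vertex $u$ preserves $\Psi$, and hence $\Psi^\Gamma$. It also multiplies $\Psi^\Gamma$ by $(-1)^{\deg u}$. So $\Psi^\Gamma=0$ if some degree is odd.

Suppose that $M$ is block diagonal with two blocks that both meet $S$. Then $\ell(M_{U\backslash R})$ is a sum of two terms. Each of them is insensitive to whether $R$ contains a certain vertex of $S$, so $\Psi(M)=0$. Now $\Psi^\Gamma(M)$ is a combination of values of $\Psi$ at matrices whose off-diagonal part is supported on $\Gamma$. Thus $\Psi^\Gamma=0$ unless $S$ lies in one component.

Finally, each derivative of $\Psi^\Gamma$ is bounded by $C\eta^{-C}$. If $\Gamma_e\geq1$, then $\Psi^\Gamma$ vanishes on $\{M_e=0\}$. If $\Gamma_e=2$, it is also even in $M_e$, so its gradient in $M_e$ vanishes there too. Taylor's formula, applied in turn to each variable with $|M_e|\leq1$, gives \eqref{eqn:parity}.
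\end{proof}

\subsection{Truncation and the main estimate}\label{sec:trunc}

Call an entry \emph{large} if $|H_e|>1$. Let $\check\bh_u$ be the vector $\bh_u$ with its large entries replaced by $0$, and put $\check Q_{uv}:=\check\bh_u^T\G\check\bh_v$. The matrix $\G$ is not truncated.

\begin{lemma}\label{lem:count}
Let $|U|=n\geq2$, and let $\Gamma$ be a fixed connected multigraph on $U$, without loops and with all degrees even. Split its edges, counted with multiplicity, into two classes $\Gamma'$ and $\Gamma''$. Then
\[
\Exp\prod_{e\in\Gamma'}\br{H_e}^2\prod_{e\in\Gamma''}|\check Q_e|^2\leq C\eta^{-C}\beta_n.
\]
\end{lemma}

\begin{proof}
The two products are independent. Let $b$ be the number of distinct pairs in $\Gamma'$, and let $b_2$ of them occur in $\Gamma'$ more than once. The expectation of the first product is at most $N^{-b}\delta^{b_2}$.

For the second product we condition on $\G$. Put $Y_{ul}:=\check h_{ul}^2+1/N$. The entries are centred, so $|\Exp\check h_{ul}|\leq\Exp H_{ul}^2\leq1/N$. With $\xi:=\check\bh_u-\Exp\check\bh_u$ we obtain $\xi_l^2\leq2Y_{ul}$ and
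\[
|\check\bh_u\cdot a|^2\leq2|\xi\cdot a|^2+CN^{-1}\sum_l|a_l|^2.
\]
Lemma \ref{lem:MZ} therefore gives, for deterministic vectors $a^1,\dots,a^j$,
\[
\Exp\prod_i|\check\bh_u\cdot a^i|^2\leq C\,\Exp\prod_i\sum_lY_{ul}|a_l^i|^2.
\]
We apply this to the vertices one after another. This is possible because, when $u$ is reached, each factor at $u$ is a nonnegative combination of squared moduli of linear forms in $\check\bh_u$. The result is
\begin{equation}\label{eqn:afterMZ}
\Exp\prod_{e\in\Gamma''}|\check Q_e|^2\leq C\,\Exp\prod_{\{u,v\}\in\Gamma''}\ \sum_{l,l'}Y_{ul}|G_{ll'}|^2Y_{vl'}.
\end{equation}

Expanding the right-hand side gives a label $l$ to each end of each edge. Group the terms according to which ends at the same vertex have equal labels. Splitting the vertices accordingly turns $\Gamma''$ into a multigraph $\tilde\Gamma$ without isolated vertices. Suppose that $\tilde\Gamma$ has $\kappa$ components and $\nu$ vertices, of which $\nu_2$ have degree at least $2$. By \eqref{eqn:delta} we have $\Exp Y_{ul}\leq2/N$ and $\Exp Y_{ul}^j\leq C\delta/N$ for $j\geq2$. So the variables $Y$ contribute at most $CN^{-\nu}\delta^{\nu_2}$. To sum over the labels, choose a spanning forest of $\tilde\Gamma$, bound $|G_{ll'}|^2$ by $\eta^{-2}$ on the other edges, and remove leaves using \eqref{eqn:rowsum}. This gives at most $C\eta^{-C}N^\kappa$. Including the first product, the contribution of $\tilde\Gamma$ is at most
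\begin{equation}\label{eqn:contribution}
C\eta^{-C}N^{-(b+\nu-\kappa)}\,\delta^{b_2+\nu_2}.
\end{equation}

Take the $\nu-\kappa$ edges of the spanning forest and one copy of each of the $b$ pairs in $\Gamma'$. These edges connect $U$, so $b+\nu-\kappa\geq n-1$. If $b+\nu-\kappa\geq n$, then \eqref{eqn:contribution} is at most $C\eta^{-C}N^{-n}$.

Otherwise the chosen edges form a spanning tree of $U$. Suppose that $e$ is a pair that occurs only once in $\Gamma'$, or a bridge of $\tilde\Gamma$. Then $e$ is a chosen edge, and the ends of every other edge of $\Gamma$ are joined by chosen edges different from $e$. So $e$ is a bridge of $\Gamma$. But a multigraph with even degrees has no bridges. Hence $b_2=b$ and $\nu_2=\nu$, and \eqref{eqn:contribution} is at most $C\eta^{-C}(\delta/N)^{n-1}$.
\end{proof}

The large entries of $\bh_u$ are too frequent to be discarded. Instead we use the freedom to choose $U$ in \eqref{eqn:Psi}.

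\begin{proposition}\label{prop:key}
If $|S|=m\geq2$ is fixed, then $\|\Delta_SL\|_2^2\leq C\eta^{-C}\beta_m$.
\end{proposition}

\begin{proof}
Let $\bar S$ consist of $S$ and all vertices joined to it by paths of large entries. If $|\bar S|\geq m+j$, there is a sequence of $j$ new vertices, each joined by a large entry to $S$ or to an earlier vertex of the sequence. An entry is large with probability at most $\delta/N$, so
\[
\Prob(|\bar S|\geq m+j)\leq C_j\delta^j.
\]
Fix $j\geq2m/\varepsilon$. By \eqref{eqn:delta} and the boundedness of $\Delta_SL$, this event contributes $O(N^{-m})$.

Now let $U\supseteq S$ with $|U|=n<m+j$. On the event $\{\bar S=U\}$ we have $\bh_u=\check\bh_u$ for all $u\in U$, and so
\[
\br{M^U_e}^2\leq2\br{H_e}^2+2|\check Q_e|^2.
\]
On the same event there is a forest $B$ of large entries inside $U$ that joins every vertex of $U$ to $S$. By \eqref{eqn:Psi} and Lemma \ref{lem:parity},
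\[
|\Delta_SL|^2\,\mathbf 1_{\bar S=U}\leq C\eta^{-C}\sum_{B,\Gamma}\ \prod_{e\in B}\br{H_e}^4\prod_e\big(\br{H_e}^2+|\check Q_e|^2\big)^{\Gamma_e}.
\]
Here $\Gamma$ is admissible, and $B$ runs over all forests on $U$ that join every vertex to $S$. Adding two copies of $B$ to $\Gamma$ gives a connected multigraph on $U$ with even degrees. By Lemma \ref{lem:count}, the expectation of the right-hand side is at most $C\eta^{-C}\beta_n$. There are $O(N^{n-m})$ sets $U$ of size $n$, and $N^{n-m}\beta_n\leq\beta_m$.
\end{proof}

By Lemma \ref{lem:lin}, \eqref{eqn:bessel} and Minkowski's inequality, $\sum_{S'\supseteq S}\|\Pi_{S'}F\|_2^2\leq C\beta_m$. Summing over the $O(N^m)$ sets $S$ of size $m$ proves \eqref{eqn:tail}.

\subsection{Diagonalization}\label{sec:diag}

From now on $U=S$, where $|S|=m$ and $S$ has a fixed type $(r,s)$ with $r,s\geq1$. By symmetry, nothing depends on the choice of $S$ within its type. We also fix $\zeta$ and let the constants depend on it. We write $z=\zeta^2$ and $\rho=\rho(z)$.

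Write $M^S=Z-\BH_S-Q$, where $Z$ is diagonal and $Q$ now denotes the off-diagonal part of $(Q_{uv})$. The pair $(Z,Q)$ is independent of $\BH_S$. By \eqref{eqn:rowsum},
\begin{equation}\label{eqn:Qsecond}
\Exp\big[|Q_e|^2\,\big|\,\G\big]\leq C/N.
\end{equation}

We first find the limit of $Z$. The difference $\bh_u^T\G\bh_u-\sum_lG_{ll}\Exp H_{ul}^2$ tends to $0$ in probability. Indeed, its off-diagonal part has second moment $O(1/N)$. Its diagonal part is an average of independent copies of $x^2-1$ with bounded weights, which tends to $0$ in $L^1$ by truncation. By the Marchenko--Pastur law, the traces of the row block and of the column block of $\G/N$ tend to $y\zeta m_y(z)$ and $y\zeta m_y(z)+(1-y)/\zeta$ respectively. Hence $Z\to Z_0$ in probability, where $Z_0$ has the entry $1/(\zeta m_y(z))$ at each row and $\zeta(1-ym_y(z))$ at each column. In particular $\Im Z_0\geq\eta$.

By \eqref{eqn:rho}, the product of these two entries is $1/\rho$. Let $\bt$ be a real $r\times s$ matrix, and let $\BH(\bt)$ be the symmetric $S\times S$ matrix with off-diagonal blocks $\bt$ and $\bt^T$. Schur's formula and continuity in $\bt$ give
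\begin{equation}\label{eqn:local}
\ell(Z_0-\BH(\bt))=\ell(Z_0)+\Im\Tr\log(1-\rho\,\bt\bt^T).
\end{equation}

\begin{lemma}\label{lem:diag}
We have $\|\Pi_SL-\Pi_S\Psi(Z_0-\BH_S)\|_2^2=o(\beta_m)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a typical event.} Choose $\vartheta_N\to0$ with $\Prob(\|Z-Z_0\|>\vartheta_N)\to0$. Put $\omega:=-\log(\vartheta_N+\delta)$, which tends to infinity, and
\[
\Omega:=\Big\{\|Z-Z_0\|\leq\vartheta_N,\ \max_e|Q_e|\leq\omega/\sqrt N\Big\}.
\]
This event is independent of $\BH_S$, and $\Prob(\Omega)\to1$ by \eqref{eqn:Qsecond}. By \eqref{eqn:bessel} we have $\Pi_SL=\Pi_S\Exp[\Psi(M^S)\mid\BH_S]$. The conditional Cauchy--Schwarz inequality and Proposition \ref{prop:key} give
\[
\big\|\Exp[\Psi(M^S)\mathbf 1_{\Omega^c}\mid\BH_S]\big\|_2^2\leq\Prob(\Omega^c)\,\|\Delta_SL\|_2^2=o(\beta_m).
\]

\emph{Step 2: Taylor expansion.} On $\Omega$, expand in the real and imaginary parts of the $Q_e$:
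\begin{equation}\label{eqn:taylor}
\Psi(M^S)=\sum_{|\gamma|\leq m}\psi_\gamma(Z,\BH_S)\,Q^\gamma+O\big((\omega/\sqrt N)^{m+1}\big).
\end{equation}
The square of the remainder is $o(N^{-m})$. Let $\gamma_e$ be the degree of the monomial $Q^\gamma$ in $(\Re Q_e,\Im Q_e)$. By Lemma \ref{lem:parity}, $\psi_\gamma$ and its gradient in $Z$ are bounded by $C\sum_\Gamma D_{\Gamma,\gamma}$, where $\Gamma$ is admissible and
\[
D_{\Gamma,\gamma}:=\prod_e\br{H_e}^{(\Gamma_e-\gamma_e)_+}.
\]
Put $n_e:=\gamma_e+\mathbf 1_{\Gamma_e>\gamma_e}$, and let $b_2$ be the number of pairs with $\Gamma_e=2$ and $\gamma_e=0$. Then
\begin{equation}\label{eqn:D}
N^{-|\gamma|}\,\|D_{\Gamma,\gamma}\|_2^2\leq N^{-\sum_en_e}\,\delta^{b_2}.
\end{equation}
We have $n_e\geq1$ on the support of $\Gamma$, which connects $S$. So there are three cases.
\begin{enumerate}
\item[(a)] $\sum n_e=m-1$. Then the support of $\Gamma$ is a tree, and all its edges are double because the degrees are even. This forces $\gamma=0$ and $b_2=m-1$. The bound in \eqref{eqn:D} is $(\delta/N)^{m-1}$.
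\item[(b)] $\sum n_e=m$ and $b_2=0$. Then $n_e\geq\Gamma_e$ for all $e$, while $\sum\Gamma_e\geq m$ because all degrees are at least $2$. So $\Gamma$ is a cycle of length $m$ (a double edge if $m=2$), and $\gamma_e\leq n_e=\Gamma_e$. The bound is $N^{-m}$.
\item[(c)] In all other cases the bound is $O(\delta N^{-m})$, by \eqref{eqn:delta}.
\end{enumerate}
In particular \eqref{eqn:D} is always $O(\beta_m)$. So replacing $Z$ by $Z_0$ in \eqref{eqn:taylor} produces an error of squared norm $O(\vartheta_N^2\omega^{2m}\beta_m)=o(\beta_m)$. It remains to study
\[
\sum_{|\gamma|\leq m}\Exp[Q^\gamma\mathbf 1_\Omega]\;\Pi_S\psi_\gamma(Z_0,\BH_S).
\]
The term $\gamma=0$ is $\Prob(\Omega)\,\Pi_S\Psi(Z_0-\BH_S)$. Its squared norm is $O(\beta_m)$, so the factor $\Prob(\Omega)$ can be dropped.

\emph{Step 3: the terms $\gamma\neq0$.} The function $\psi_\gamma$ is Lipschitz in $\BH_S$, so $\|\Pi_S\psi_\gamma\|_2^2\leq\Var\psi_\gamma\leq C/N$. This disposes of $|\gamma|=m$. If $0<|\gamma|<m$ and case (b) occurs for no $\Gamma$, the term has squared norm $O(\omega^{2m}\delta N^{-m})=o(\beta_m)$.

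In the remaining case $\gamma$ is a nonempty proper part of a cycle, that is, a union of disjoint simple paths. By \eqref{eqn:D} it is enough to show that
\begin{equation}\label{eqn:paths}
\Exp[Q^\gamma\mathbf 1_\Omega]=o(N^{-|\gamma|/2}).
\end{equation}
Split $\gamma$ into two matchings $\gamma'\neq0$ and $\gamma''$. Within a matching the $Q_e$ are independent given $\G$. So \eqref{eqn:Qsecond} gives $\|Q^{\gamma''}\|_2\leq CN^{-|\gamma''|/2}$, and likewise for $\gamma'$. Thus $Q^\gamma$ is integrable. It is linear in $\bh_u$ when $u$ is an end of a path, so $\Exp Q^\gamma=0$. Hence
\[
|\Exp[Q^\gamma\mathbf 1_\Omega]|\leq CN^{-|\gamma''|/2}\,\|Q^{\gamma'}\mathbf 1_{\Omega^c}\|_2.
\]
Given $\kappa\in(0,1)$, write $x=x'+x''$, where $x'$ is a centred truncation of $x$ and $\|x''\|_2\leq\kappa$. Replace $x$ by $x'$ in the vectors $\bh_u$. This changes $N^{|\gamma'|/2}Q^{\gamma'}$ by $O(\kappa)$ in $L^2$. By Lemma \ref{lem:MZ} and \eqref{eqn:rowsum}, the new variable is bounded in $L^4$ uniformly in $N$. Since $\Prob(\Omega^c)\to0$, we get
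\[
\limsup_{N\to\infty}N^{|\gamma'|/2}\|Q^{\gamma'}\mathbf 1_{\Omega^c}\|_2\leq C\kappa.
\]
Letting $\kappa\to0$ proves \eqref{eqn:paths}.
\end{proof}

\subsection{Computation of the components}\label{sec:comp}

We now go through the terms $\Psi^\Gamma(Z_0-\BH_S)$, using the cases (a)--(c) with $\gamma=0$. The terms in case (c) have squared norm $o(\beta_m)$. A term vanishes if $\Gamma$ joins two rows or two columns. Every vertex lies on an edge of $\Gamma$, so the summands with $R\neq\emptyset$ in \eqref{eqn:Psi} do not contribute to $\Psi^\Gamma$. We may therefore compute $\Psi^\Gamma$ from \eqref{eqn:local}.

\emph{Trees.} Let $\Gamma$ be a doubled spanning tree $\tau$. For matrices supported on a tree, the sign of any one edge can be changed by a conjugation with signs. So $\mathsf P_e^2$ acts as $1-\mathsf P_e^0$, and
\[
\Psi^\Gamma(Z_0-\BH(\bt))=\phi_\tau(t):=\sum_{E\subseteq\tau}(-1)^{|\tau\backslash E|}\,\Im\Tr\log(1-\rho\,\bt_E\bt_E^T).
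\]
This function is continuous and even in each variable. By \eqref{eqn:parity}, $|\phi_\tau(t)|\leq C\eta^{-C}\prod_e\br{t_e}^2$, with $C$ independent of $\zeta$. Lemma \ref{lem:lin} gives $\int\phi_\tau\diff\mu_f=\Phi_\tau$, which proves \eqref{eqn:Phibound} and the other stated properties of $\Phi_\tau$. For $E\subseteq\tau$ we obtain
\begin{equation}\label{eqn:subforest}
\Big\|\prod_{e\in\tau\backslash E}\Exp_e\,\phi_\tau(H)\Big\|_2^2\leq C(\delta/N)^{|E|}N^{-2|\tau\backslash E|},
\end{equation}
and the same bound holds for $\Phi_\tau$. If $\emptyset\neq E\neq\tau$, this is $O(\delta N^{-m})$. Therefore $\Pi_S\phi_\tau(H)$ differs from $\phi_\tau^\circ:=\prod_{e\in\tau}(1-\Exp_e)\phi_\tau(H)$ by a term of squared norm $o(\beta_m)$.

\emph{Cycles.} With $\gamma=0$, case (b) means that $\Gamma$ is a simple cycle $\fc$, of length $m=2r\geq4$. The function $\Psi^\Gamma(Z_0-\BH(\bt))$ depends only on $(t_e)_{e\in\fc}$, and it vanishes when one of these variables does. So it equals $\prod_{e\in\fc}t_e$ times an average of its mixed derivative, and this average is bounded and Lipschitz. Its value at $0$ is the coefficient of $\prod_{e\in\fc}t_e$ in
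\[
-\sum_{j\geq1}\frac{\Im(\rho^j)}{j}\Tr(\bt\bt^T)^j.
\]
There are $2r$ closed walks that start at a row and go once around $\fc$, so this coefficient is $-2\Im(\rho^r)$. By dominated convergence $\Exp[H_e^2\br{H_e}^2]=o(1/N)$, and thus
\[
\Big\|\Psi^\Gamma(Z_0-\BH_S)+2\Im(\rho^r)\prod_{e\in\fc}H_e\Big\|_2^2=o(N^{-m}).
\]

Combining these facts with Lemma \ref{lem:diag}, we find that for every fixed $\zeta$
\[
\beta_m^{-1/2}\,\Big\|\Pi_SL-\sum_\tau\phi_\tau^\circ+2\Im(\rho^{r})\sum_\fc\prod_{e\in\fc}H_e\Big\|_2\to0.
\]
By Proposition \ref{prop:key} and the bound on $\phi_\tau$, the left-hand side is at most $C\eta^{-C}$, uniformly in $\zeta$ and $N$. Integrate against $\mu_f$. Lemma \ref{lem:lin}, Minkowski's inequality and dominated convergence give \eqref{eqn:expansion}. \qed

\section{Proof of Theorem \ref{thm:halfheavy}}\label{sec:halfheavy}

In the first two subsections we do not use regular variation. We assume only \eqref{eqn:moments}, and that $k\geq2$ or $\Exp x^4=\infty$. Put $\Lambda_N:=N\delta^k$, so that $N^{k+1}\beta_{k+1}=1+\Lambda_N$.

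\subsection{Reduction to trees and cycles}

If $S\not\subseteq V_a$, then $\Pi_S\Tr f(\BA_N^{[a]})=0$. If $S\subseteq V_a\cap V_b$, there is a permutation of the rows and of the columns that fixes $S$ pointwise and maps $V_a$ onto $V_b$. This is where the equality of the shapes is used. Hence $\Pi_S\Tr f(\BA_N^{[a]})$ is the same random variable $F_S$ for all $a$ with $S\subseteq V_a$, and we get the exact orthogonal decomposition
\begin{equation}\label{eqn:exact}
T_N(f)=\sum_{|S|\geq k+1}w(S)\,F_S.
\end{equation}
For an integer $J>k$ put
\[
\mathcal T_N:=\sum_{|\tau|=k}w(V(\tau))\,\Phi_\tau^\circ,\qquad\mathcal C_{N,J}:=\sum_{r=2}^J2rf_r\sum_{|\fc|=2r}w(V(\fc))\prod_{e\in\fc}\tilde H_e.
\]
Here $\tilde H_e$ is $H_e\mathbf 1\{|H_e|\leq N^{-1/2}\log N\}$ minus its mean.

\begin{lemma}\label{lem:reduction}
We have
\[
\lim_{J\to\infty}\limsup_{N\to\infty}\frac{\|T_N(f)-\mathcal T_N-\mathcal C_{N,J}\|_2^2}{1+\Lambda_N}=0.
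\]
Moreover $\Var\mathcal C_{N,J}\to\sigma_J^2:=2\sum_{r=2}^JrW_{r,r}f_r^2$.
\end{lemma}

\begin{proof}
By \eqref{eqn:tail} with $m=k+1$, the sets with $|S|>2J$ contribute at most $C(1+\Lambda_N)/\binom{2J}{k+1}$ to the squared norm of \eqref{eqn:exact}. For the other sets we use \eqref{eqn:expansion}. The errors for different $S$ are orthogonal, so their total squared norm is $o(1+\Lambda_N)$. By \eqref{eqn:Phibound}, trees with more than $k$ edges contribute $O(N\delta^{k+1})=o(\Lambda_N)$. The differences $\prod_\fc H_e-\prod_\fc\tilde H_e$ are orthogonal for different cycles and have squared norm $o(N^{-|\fc|})$, so they contribute $o(1)$.

A set of type $(r,r)$ carries $r!(r-1)!/2$ spanning cycles. So the cycles of length $2r$ contribute
\[
(2rf_r)^2\,\frac{r!(r-1)!}{2}\,\frac{W_{r,r}}{r!^2}=2rW_{r,r}f_r^2
\]
to the limiting variance.
\end{proof}

\subsection{Cumulants}

For $j\geq2$ define
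\begin{equation}\label{eqn:K}
K_{j,N}:=N^{k+1}\sum_{r+s=k+1}\int u^j\diff\fw_{r,s}(u)\sum_{\tau\in\mathbb T_{r,s}}\Exp\,\Phi_\tau(H)^j.
\end{equation}
By \eqref{eqn:Phibound}, $|K_{j,N}|\leq C^j\Lambda_N$, with $C$ independent of $j$.

\begin{lemma}\label{lem:cumulants}
For fixed $J$ and $j\geq2$, the $j$-th cumulant of $\mathcal T_N+\mathcal C_{N,J}$ equals
\[
\mathbf 1_{j=2}\,\sigma_J^2+K_{j,N}+o(1+\Lambda_N).
\]
\end{lemma}

\begin{proof}
Expand the cumulant into joint cumulants of $j$ summands, each indexed by a tree or a cycle. Every summand has mean zero in each of its edge variables. So a joint cumulant vanishes unless every edge of the union of the $j$ graphs is covered at least twice. It also vanishes if the family splits into two parts with no common edge. In particular we may assume that the union is connected. If it has $\nu$ vertices and $b$ edges, then there are $O(N^\nu)$ families of the same isomorphism type.

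A joint cumulant is a combination of products of moments. We use the bounds
\[
|\Phi_\tau^\circ|\leq C\prod_{e\in\tau}\big(\br{H_e}^2+1/N\big),\qquad|\tilde H_e|\leq2N^{-1/2}\log N.
\]
They show that each product of moments is bounded by a product of costs, one for each edge. An edge covered by $i$ trees and $i'$ cycles costs
\[
C\Big(\frac{\log N}{\sqrt N}\Big)^{i'}\times\begin{cases}1,&i=0,\\ 1/N,&i=1,\\ \delta/N,&i\geq2.\end{cases}
\]
Up to logarithms, every cost is $O(1/N)$.

Suppose that the family contains a cycle, so that $\nu\leq b$. If it also contains a tree, then some edge is covered by a tree and by a cycle, and its cost has an extra factor $N^{-1/2}$. If the family consists of $j\geq3$ cycles, then either some edge is covered three times, which gives the same extra factor, or two of the cycles differ, in which case $\nu<b$. All these families contribute $o(1)$. Families of two cycles give $\Var\mathcal C_{N,J}$.

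Suppose that the family consists of trees. Then $\nu\leq b+1$, so the families of its type contribute $O(N\delta^b)$. This is $o(\Lambda_N)$ unless all $j$ trees coincide. The $j$-th cumulant of a single $\Phi_\tau^\circ$ is $\Exp(\Phi_\tau^\circ)^j+O((\delta/N)^{2k})$. By \eqref{eqn:subforest},
\[
\|\Phi_\tau^\circ-\Phi_\tau(H)\|_2^2\leq C\big(\delta N^{-k-1}+N^{-2k}\big)=o(\beta_{k+1}).
\]
For $k=1$ the last step uses $N\delta=\Exp\min(N^2,x^4)\to\infty$. Both variables are bounded and have squared norm $O(\beta_{k+1})$, so $\Exp(\Phi_\tau^\circ)^j=\Exp\Phi_\tau(H)^j+o(\beta_{k+1})$. Summing over $\tau$ with the weights $w(V(\tau))^j$ gives $K_{j,N}+o(1+\Lambda_N)$.
\end{proof}

\begin{proposition}\label{prop:limits}
The following holds along any sequence of values of $N$ tending to infinity.
\begin{enumerate}
\item If $\Lambda_N$ is bounded and $K_{j,N}\to K_j$ for every $j\geq2$, then
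\[
\Exp e^{\iunit\xi T_N(f)}\to\exp\Big(-\frac{\sigma^2(f)\xi^2}2+\sum_{j\geq2}K_j\frac{(\iunit\xi)^j}{j!}\Big).
\]
\item If $\Lambda_N\to\infty$ and $K_{2,N}/\Lambda_N\to v$, then $T_N(f)/\sqrt{\Lambda_N}$ converges in distribution to $\mathcal N(0,v)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case $|K_j|\leq C^j$, so the method of moments applies to the centred variable $\mathcal T_N+\mathcal C_{N,J}$. It gives the stated limit with $\sigma_J^2$ in place of $\sigma^2(f)$. In the second case the variance of $(\mathcal T_N+\mathcal C_{N,J})/\sqrt{\Lambda_N}$ tends to $v$, and its $j$-th cumulant is $O(\Lambda_N^{1-j/2})$. In both cases we let $J\to\infty$ and use Lemma \ref{lem:reduction}.
\end{proof}

\subsection{Computation of the limit}

Now let the tail be regularly varying with $2<\alpha<4$, so that $\Exp x^4=\infty$. Put $h:=|x|/\sqrt N$. The measures $\Prob(h\in\mathrm dt)/\Prob(h>1)$ converge vaguely on $(0,\infty)$ to $\alpha t^{-\alpha-1}\diff t$. Karamata's theorem \cite[Section 1.5.6]{BGT87} gives
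\[
\frac{\Exp\br h^4}{\Prob(h>1)}=\int_0^14t^3\,\frac{\Prob(h>t)}{\Prob(h>1)}\diff t\to\frac4{4-\alpha}=\int_0^\infty\br t^4\,\alpha t^{-\alpha-1}\diff t.
\]
So, after multiplication by $\br t^4$, these measures converge weakly as finite measures on $(0,\infty)$. For $j\geq2$ the function $\Phi_\tau(t)^j/\prod_e\br{t_e}^4$ is bounded and continuous on $(0,\infty)^k$. Since $\Phi_\tau$ is even in each variable, we conclude that
\[
\frac{\Lambda_N}{\Theta_N}\to\Big(\frac4{4-\alpha}\Big)^k,\qquad\frac{K_{j,N}}{\Theta_N}\to\int v^j\diff\fm_f(v).
\]
Both limits in Theorem \ref{thm:halfheavy} now follow from Proposition \ref{prop:limits}. By the definition of the order, $\fw_{r,s}\neq0$ for some $r+s=k+1$. If $f$ is nontrivial, Lemma \ref{lem:nondeg} and the continuity of $\Phi_\tau$ show that $\fm_f\neq0$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

Put $\alpha_k:=2+2/k\in(2,3]$. If \eqref{eqn:condition} holds, dominated convergence gives
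\[
\frac\delta N=\int_0^14t^3\,\Prob\big(|x|>t\sqrt N\big)\diff t=o(N^{-\alpha_k/2}).
\]
Since $k\alpha_k/2=k+1$, this means that $\Lambda_N\to0$. Proposition \ref{prop:limits} then applies with all $K_j=0$, which proves the first statement.

Suppose now that \eqref{eqn:condition} fails and that $f$ is nontrivial. We look for values of $N$ at which the trees are large compared with the error term $o(1+\Lambda_N)$. Choose $r+s=k+1$ with $\fw_{r,s}\neq0$, and a tree $\tau\in\mathbb T_{r,s}$. By Lemma \ref{lem:nondeg} there are $t_0>0$ and $g>1$ such that
\begin{equation}\label{eqn:box}
|\Phi_\tau|\geq c\quad\text{on }[t_0/g,\,t_0g]^k.
\end{equation}
For $i\geq0$ put $a_i:=\Prob(g^i<|x|\leq g^{i+1})$. There are infinitely many $i_0$ with $a_{i_0}g^{\alpha_ki_0}\geq c$, since otherwise summation would give \eqref{eqn:condition}.

For such an $i_0$, let $n$ be an index that maximises $a_i\varphi_i$, where
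\[
\varphi_i:=\min\big(g^{7(i-i_0)/2},\,g^{i-i_0}\big).
\]
The maximum exists because $a_i\leq g^{-2i}$, and it is at least $a_{i_0}$. As $1<\alpha_k<7/2$, we have $\varphi_n\leq g^{\alpha_k(n-i_0)}$, and so
\begin{equation}\label{eqn:peak}
a_n\geq c\,g^{-\alpha_kn}.
\end{equation}
Also $g^{7n/2}\geq a_n\varphi_ng^{7i_0/2}\geq c\,g^{(7/2-\alpha_k)i_0}$, so $n\to\infty$ as $i_0\to\infty$. Finally $g\leq\varphi_{i+1}/\varphi_i\leq g^{7/2}$, and maximality gives
\begin{equation}\label{eqn:sides}
a_i\leq a_ng^{7(n-i)/2}\quad(i\leq n),\qquad a_i\leq a_ng^{n-i}\quad(i\geq n).
\end{equation}

Take $N=\lceil g^{2n}/t_0^2\rceil$. By \eqref{eqn:peak} and \eqref{eqn:sides},
\[
\frac\delta N\leq N^{-2}+C\sum_{i\leq n}a_ig^{4(i-n)}+\sum_{i>n}a_i\leq Ca_n,\qquad N^{k+1}a_n^k\geq c.
\]
For large $n$, the event $g^n<|x|\leq g^{n+1}$ implies $|x|/\sqrt N\in[t_0/g,t_0g]$. For even $j$ all terms in \eqref{eqn:K} are nonnegative, so \eqref{eqn:box} gives
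\[
\min(K_{2,N},K_{4,N})\geq cN^{k+1}a_n^k\geq c\,(1+\Lambda_N)
\]
along this sequence of values of $N$.

If $\Lambda_N$ is unbounded along this sequence, pass to a subsequence on which $\Lambda_N\to\infty$ and $K_{2,N}/\Lambda_N\to v>0$. The second part of Proposition \ref{prop:limits} shows that $T_N(f)$ is not tight. If $\Lambda_N$ is bounded, pass to a subsequence on which every $K_{j,N}$ converges. The first part then gives a limit law whose fourth cumulant is positive. In neither case does $T_N(f)$ converge to a Gaussian law. \qed

\appendix
\section{Appendix}

The first lemma is a multilinear form of the Marcinkiewicz--Zygmund inequality.

\begin{lemma}\label{lem:MZ}
Let $\xi_1,\dots,\xi_n$ be independent, centred and bounded real random variables, and let $a^1,\dots,a^j\in\C^n$. Then, with a constant that depends only on $j$,
\[
\Exp\prod_{i=1}^j\Big|\sum_l\xi_la_l^i\Big|^2\leq C_j\,\Exp\prod_{i=1}^j\sum_l\xi_l^2|a_l^i|^2.
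\]
\end{lemma}

\begin{proof}
Let $b^1,\dots,b^{2j}$ be the vectors $a^i$ and their conjugates, and expand $\Exp\prod_i\sum_l\xi_lb_l^i$. A term vanishes if some index occurs only once. Group the other terms by the partition of $\{1,\dots,2j\}$ that their indices induce, and take absolute values. This gives the bound
\[
\sum_\pi\Exp\prod_{B\in\pi}\sum_l\prod_{i\in B}|\xi_lb_l^i|,
\]
where $\pi$ runs over partitions without singletons. Since $|B|\geq2$, H\"older's inequality bounds the sum over $l$ by $\prod_{i\in B}(\sum_l\xi_l^2|b_l^i|^2)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:response}
Let $f=(z-\cdot)^{-1}$ with $z\in\C\backslash\R$. Then $f_r=-\frac1r\partial_z\rho(z)^r$, and $\hat f(\lambda)=\partial_z\log(1-\lambda\rho(z))$ for $\lambda\neq\sqrt y$.
\end{lemma}

\begin{proof}
By \eqref{eqn:rho}, for every $u\neq0$,
\begin{equation}\label{eqn:factor}
z-\Big(1+y+u+\frac yu\Big)=\frac1\rho\,(1-\rho u)\Big(1-\frac{y\rho}u\Big).
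\end{equation}
Take $u=\sqrt ye^{\iunit\theta}$ and differentiate logarithmically in $z$. Since $|\rho|\sqrt y<1$, we get
\[
f(x_\theta)=-\frac{\rho'}{\rho}-2\sum_{r\geq1}\frac{y^{r/2}\,\partial_z\rho^r}{r}\cos r\theta.
\]
This gives $f_r$. For $\lambda<\sqrt y$ the kernel in \eqref{eqn:fhat} is $\sum_{r\geq1}(\lambda/\sqrt y)^r\cos r\theta$, and the formula for $\hat f$ follows. For $\lambda>\sqrt y$ the kernel is $-1-\sum_{r\geq1}(\sqrt y/\lambda)^r\cos r\theta$, so the integral equals $\rho'/\rho-\partial_z\log(1-y\rho/\lambda)$. It remains to add the logarithmic derivative of \eqref{eqn:factor} at $u=\lambda$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
If $f\in\cD$ is nontrivial and $\tau$ is a tree with at least one edge, then $\Phi_\tau(t,\dots,t)\neq0$ for some $t>0$.
\end{lemma}

\begin{proof}
By \eqref{eqn:Phi} and $\hat f(0)=0$, we have $\Phi_\tau(t,\dots,t)=\sum_in_i\hat f(\lambda_it^2)$ for finitely many integers $n_i$ and numbers $\lambda_0>\lambda_1>\dots>0$. By the Perron--Frobenius theorem, the spectral radius of $\tau$ is a simple eigenvalue, and it exceeds the spectral radius of every proper subgraph. So $\lambda_0$ is its square, and $n_0=1$.

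Suppose that the sum vanishes for all $t$. Expanding at $t=0$ gives $f_r\sum_in_i\lambda_i^r=0$ for all $r$, so $f_r=0$ for large $r$. Thus $\hat f$ agrees near $0$ with a polynomial $q$, and $\sum_in_iq(\lambda_iu)=0$ identically in $u$. The function $D:=\hat f-q$ vanishes near $0$ and satisfies
\[
D(u)=-\sum_{i\geq1}n_iD(u\lambda_i/\lambda_0),\qquad u\geq0.
\]
All the ratios $\lambda_i/\lambda_0$ with $i\geq1$ are less than $1$, so iteration gives $D\equiv0$. Since $\hat f$ is bounded and $\hat f(0)=0$, we get $\hat f\equiv0$.

Then all $f_r$ vanish, so $f$ is constant on the Marchenko--Pastur interval. By \eqref{eqn:fhat} with $\lambda>\sqrt y$, it equals the same constant to the right of that interval. As $f$ tends to $0$ at infinity, this constant is $0$. This contradicts the assumption that $f$ is nontrivial.
\end{proof}

\begin{thebibliography}{LLLXZ26}

\bibitem[Agg19]{Agg19}
A.~Aggarwal.
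\newblock Bulk universality for generalized Wigner matrices with few moments.
\newblock {\em Probab. Theory Related Fields}, 173:375--432, 2019.

\bibitem[BGM16]{BGM16}
F.~Benaych-Georges and A.~Maltsev.
\newblock Fluctuations of linear statistics of half-heavy-tailed random matrices.
\newblock {\em Stochastic Process. Appl.}, 126(11):3331--3352, 2016.

\bibitem[BGT87]{BGT87}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\newblock {\em Regular Variation}.
\newblock Cambridge University Press, 1987.

\bibitem[BM17]{BM17}
D.~Banerjee and Z.~Ma.
\newblock Optimal hypothesis testing for stochastic block models with growing degrees.
\newblock arXiv:1705.05305, 2017.

\bibitem[Bor14]{Bor14}
A.~Borodin.
\newblock CLT for spectra of submatrices of Wigner random matrices.
\newblock {\em Mosc. Math. J.}, 14(1):29--38, 2014.

\bibitem[BS04]{BS04}
Z.~D. Bai and J.~W. Silverstein.
\newblock CLT for linear spectral statistics of large-dimensional sample covariance matrices.
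\newblock {\em Ann. Probab.}, 32(1A):553--605, 2004.

\bibitem[BS10]{BS10}
Z.~D. Bai and J.~W. Silverstein.
\newblock {\em Spectral Analysis of Large Dimensional Random Matrices}.
\newblock Springer, second edition, 2010.

\bibitem[DD23]{DD23}
N.~D\"ornemann and H.~Dette.
\newblock A CLT for the difference of eigenvalue statistics of sample covariance matrices.
\newblock arXiv:2306.09050, 2023.

\bibitem[DP18]{DP18}
I.~Dumitriu and E.~Paquette.
\newblock Spectra of overlapping Wishart matrices and the Gaussian free field.
\newblock {\em Random Matrices Theory Appl.}, 7(2):1850003, 2018.

\bibitem[DS99]{DS99}
M.~Dimassi and J.~Sj\"ostrand.
\newblock {\em Spectral Asymptotics in the Semi-Classical Limit}.
\newblock Cambridge University Press, 1999.

\bibitem[ES81]{ES81}
B.~Efron and C.~Stein.
\newblock The jackknife estimate of variance.
\newblock {\em Ann. Statist.}, 9(3):586--596, 1981.

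\bibitem[HHS26]{HHS26}
J.~Heiny, X.~Hu, and F.~Seo.
\newblock Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions.
\newblock arXiv:2608.05871, 2026.

\bibitem[Hoe48]{Hoe48}
W.~Hoeffding.
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em Ann. Math. Statist.}, 19(3):293--325, 1948.

\bibitem[Hou97]{Hou97}
C.~Houdr\'e.
\newblock The iterated jackknife estimate of variance.
\newblock {\em Statist. Probab. Lett.}, 35(2):197--201, 1997.

\bibitem[JN91]{JN91}
S.~Janson and K.~Nowicki.
\newblock The asymptotic distributions of generalized $U$-statistics with applications to random graphs.
\newblock {\em Probab. Theory Related Fields}, 90:341--375, 1991.

\bibitem[LLLXZ26]{LLLXZ26}
Y.~Li, Z.~Lin, Y.~Liu, J.~Xie, and H.~Zhao.
\newblock Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices.
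\newblock arXiv:2610.06731, 2026.

\bibitem[LM22]{LM22}
A.~Lodhia and A.~Maltsev.
\newblock Covariance kernel of linear spectral statistics for half-heavy tailed Wigner matrices.
\newblock {\em Random Matrices Theory Appl.}, article 2250054, 2022.

\bibitem[LP09]{LP09}
A.~Lytova and L.~Pastur.
\newblock Central limit theorem for linear eigenvalue statistics of random matrices with independent entries.
\newblock {\em Ann. Probab.}, 37(5):1778--1840, 2009.

\bibitem[LPXZ24]{LPXZ24}
Y.~Li, G.~Pan, J.~Xie, and W.~Zhou.
\newblock Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices.
\newblock arXiv:2409.12536, 2024.

\bibitem[Mal23]{Mal23}
S.~Malysheva.
\newblock Central Limit Theorem for traces of the resolvents of half-heavy tailed Sample Covariance matrices.
\newblock arXiv:2307.10848, 2023.

\bibitem[Shc11]{Shc11}
M.~Shcherbina.
\newblock Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices.
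\newblock {\em Zh. Mat. Fiz. Anal. Geom.}, 7(2):176--192, 2011.

\end{thebibliography}

\end{document}
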